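# Last-Iterate Convergence of Periodic Splitting Algorithms for Variational Inequalities, with Application to Tseng's Double Sweep Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1989 Tseng proposed alternating the order of the primal and dual updates in his decomposition method, and left the convergence of this double sweep open. We prove that it converges linearly on every solvable generalized linear/quadratic program with polyhedral constraints, for stepsizes below a bound that depends only on the norm of the problem matrix.

This follows from a theorem on explicit algorithms that repeat a fixed pattern of proximal steps and affine averages, are consistent, and weight their proximal steps nonnegatively. Suppose that the steps of such an algorithm tend to zero on pure convex minimization problems, and that one number computed from its coefficients is positive. Then its last iterate has residual $O(r^{-1/2+C\sqrt{\tau L}})$ after $r$ cycles on every solvable Lipschitz monotone variational inequality (for one-block algorithms) or convex-concave saddle point problem with smooth coupling (for two-block algorithms). Here $\tau$ is the stepsize, $L$ is the Lipschitz constant, and $\tau L$ must lie below a threshold that depends only on the algorithm and that we do not compute. Under a further sign condition the rate is $O(r^{-1/2})$, the best possible in this class. The two hypotheses are necessary for any uniform rate, for residuals and steps together, with exponent above $1/3$.

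KEY WORDS: variational inequality, operator splitting, last-iterate convergence, double sweep, linear/quadratic programming.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $g$ be a closed proper convex function on $\mathcal H$, and let $f:\mathcal H\to\mathcal H$. We study the problem

$$\text{Find } z^*\in\mathcal H \text{ satisfying}\quad 0\in f(z^*)+\partial g(z^*). \tag{1.1}$$

When $g$ is the indicator function of a convex set, this is the variational inequality problem over that set. The following is assumed throughout.

**Assumption A:**

(a) The function $f$ is Lipschitz continuous on $\mathcal H$ with constant $L>0$, and (1.1) has a solution.

(b) One of the following holds.

- *Case M.* The function $f$ is monotone on $\mathcal H$. We treat $z$ as a single block.
- *Case S.* There are two blocks, $z=(x,y)$, with $g(z)=g_1(x)+g_2(y)$ and $f=(f_1,f_2)=(\nabla_x\Phi,-\nabla_y\Phi)$ for a convex-concave function $\Phi$.

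For quadratic $\Phi$ and constraints $x\in V$, $y\in W$, Tseng [Tse89, §5] derived from his asymmetric projection algorithm the two iterations

$$x^+=\Pi_V[x-\tau f_1(x,y)],\qquad y^+=\Pi_W[y-\tau f_2(2x^+-x,y)], \tag{1.2}$$

$$y^+=\Pi_W[y-\tau f_2(x,y)],\qquad x^+=\Pi_V[x-\tau f_1(x,2y^+-y)], \tag{1.3}$$

where $\Pi$ denotes projection. [For bilinear $\Phi$ these are now known as the primal-dual hybrid gradient method [ChP11].] He proved that each converges for small $\tau$. He also reported that alternating them is usually faster in practice, but he had no convergence proof for the alternation. The difficulty is that (1.2) and (1.3) are nonexpansive in different norms. The changes of norm are not summable, so variable metric results such as [CoV14] do not apply.

The lack of a norm in which the iteration is nonexpansive also makes it hard to bound the residual of the *last* iterate. For constrained monotone problems, the rate $O(r^{-1/2})$ was obtained for the methods of Korpelevich [Kor76] and Popov [Pop80] only in 2022, from potential functions found by computer [COZ22], [GTG22]. The reflected gradient method [Mal15] followed in [CaZ23]. Each such proof treats one algorithm, and the automated method of [UBTG25] solves a separate semidefinite program for each choice of coefficients. [Anchored methods are faster [YoR21], but their coefficients are not periodic.]

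We prove a last-iterate theorem for a whole class of algorithms, allowing arbitrary finite memory, inertia, extrapolation, delay and periodic update order. Its hypotheses concern only the case $f=0$ and the sign of one number, which can be read off the problem $\min_x\max_y xy$. Conversely, the rate implies both hypotheses. The theorem gives linear convergence of the double sweep on polyhedra. It also gives last-iterate rates, with exact parameter ranges, for several methods for which we know of no such rates. Its stepsize threshold comes from a compactness argument and is not explicit, unlike those in the papers just cited.

The main step is to show that the sum of the squared *second* differences of the iterates is bounded by a constant times the squared size of the initial *first* differences. No Lyapunov function for this inequality is constructed. We show instead that, if it failed, a limit of counterexamples would be a nonconvergent run of the algorithm on a pure minimization problem.

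Judging a method by a linear test equation goes back to Dahlquist (see [Dah78]), and small-step expansions for unconstrained minimax algorithms appear in [Lu22]. Building a convex function from a Gram matrix is the basis of performance estimation [THG17]. Kharitenko and Scherer [KhS22] use it to construct destabilizing nonlinearities for feedback systems. We borrow that idea in §4.

Section 2 defines the algorithms and states the results. Section 3 shows that $f$ is nearly affine along segments on which it is barely monotone. Section 4 bounds the second differences, and §5 derives the rates. Sections 6 and 7 contain the applications.

We write $\operatorname{prox}_h(z)$ for the minimizer of $h+\frac12\|\cdot-z\|^2$. An affine combination is a finite linear combination whose coefficients sum to one. For a sequence $\xi=\{\xi^r\}$ we put $(S\xi)^r=\xi^{r+1}$, $\Delta\xi=S\xi-\xi$ and $D_J\xi=S^J\xi-\xi$. A set of pairs $(p,n)$ is cyclically monotone if $\sum_k\langle n_k,p_{k+1}-p_k\rangle\le0$ around every finite cycle of its members. By [Roc66], this holds if and only if the set lies in the graph of the subdifferential of a closed proper convex function.

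## 2. Periodic Splitting Algorithms

The algorithms run in cycles $r=0,1,\ldots$. In cycle $r$, block $b$ produces $m$ points $p^{mr},\ldots,p^{mr+m-1}$. The number $m$ and all coefficients may depend on $b$, which we usually suppress.

**Periodic Splitting Algorithm**

Choose arbitrary starting points $p^t$, $t<0$ (finitely many are needed). For $t\ge0$ compute

$$p^t=\operatorname{prox}_{\tau\gamma_tg_b}\Big(\sum_{j\ge1}c_{tj}p^{t-j}-\tau\gamma_tu^t\Big). \tag{2.1}$$

The sum is an affine combination and $\gamma_t\ge0$. If $\gamma_t=0$, the proximal map is omitted and we speak of an *averaging step*. If $\gamma_t>0$, we speak of a *proximal step*. In that case $u^t$ is an affine combination of values $f_b(\zeta)$, where each block of each $\zeta$ is an affine combination of points already available in that block.

The steps of the two blocks are interleaved in any fixed order, and every cycle uses the same formulas with shifted indices. We number the steps so that $\gamma_0>0$ and put $I=\{t:0\le t<m,\ \gamma_t>0\}$. The iterate $z^r$ is the vector with blocks $p^{mr}$.

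[Steps that add values of $f$ without applying a proximal map, as in the forward-backward-forward method [Tse00], are not allowed.]

**Assumption B:** For each block:

(a) There are numbers $\theta_t$ with $\theta_0=0$, $\theta_{t+m}=\theta_t+1$ and $\theta_t=\sum_jc_{tj}\theta_{t-j}+\gamma_t$.

(b) There are weights $\alpha_t\ge0$, $t\in I$, with sum one, and an affine combination $s^r$ of points, given by the same formula in every cycle, such that every sequence obeying the averaging steps satisfies

$$s^{r+1}-s^r=\sum_{t\in I}\frac{\alpha_t}{\gamma_t}\Big(p^{mr+t}-\sum_jc_{tj}p^{mr+t-j}\Big).$$

Part (a) is consistency: on a linear function the algorithm can move downhill at constant speed, normalized to $\tau$ times the slope per cycle. Part (b) says that the net progress in a cycle is a nonnegative combination of the proximal steps.

We call $\theta_t$ the *time* of $p^t$, and we extend this notion affinely to combinations of points. The *coupling argument* of a value $f_b(\zeta)$ is $\zeta$ in Case M, and the block of $\zeta$ other than $b$ in Case S. Let $\kappa_t$ be the number obtained from the formula for $u^t$ by replacing each value of $f_b$ with the time of its coupling argument. Let $\sigma$ be the time of $s^0$. Define

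$$\bar\kappa=\sum_{t\in I}\alpha_t\kappa_t,\qquad \delta_b=\bar\kappa-\sigma-\tfrac12,\qquad \delta=\text{the average of }\delta_b\text{ over the blocks}. \tag{2.2}$$

Thus $\delta$ measures how far beyond the middle of a cycle the operator is evaluated. Our first condition involves no operator.

**Condition U:** For each block, whenever $f=0$ and $g_b$ is a closed proper convex function on a Hilbert space that attains its minimum, every run of (2.1) satisfies $p^{t+1}-p^t\to0$.

The second condition is needed only for part (b) of the main result.

**Condition P:** For each block $b$ there are identities of the following form, given by the same formulas in every cycle.

(a) $\sum_{t\in I}\alpha_tu^{mr+t}=\sum_l\beta_lf_b(\zeta_l^r)+\psi^{r+1}-\psi^r$ formally, where $\beta_l\ge0$, $\sum_l\beta_l=1$, and $\psi^r$ is a linear combination of values of $f_b$.

(b) For sequences obeying the averaging steps, the $\beta$-average of the coupling arguments of the $f_b(\zeta_l^r)$ equals $\tilde p^r+q^{r+1}-q^r$. Here $\tilde p^r$ is a convex combination of the points produced by proximal steps in cycle $r$, and $q^r$ is a linear combination of points.

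In words, after identifying terms that differ by a whole number of cycles, no evaluation and no proximal point has negative total weight.

We measure the error by the residual together with the length of the steps:

$$\mathrm{err}_r=\tau\operatorname{dist}\big(0,f(z^r)+\partial g(z^r)\big)+\max_b\max_{t\text{ in cycle }r}\|p^{t+1}-p^t\|.$$

Given a solution $z^*$, let $R$ be the largest distance from a starting point to the corresponding block of $z^*$. Our main result is the following.

**Proposition 1** Let Assumption B and Condition U hold, and let $\delta>0$. There are constants $\varepsilon_0,C>0$, depending only on the coefficients of the algorithm, with $C\sqrt{\varepsilon_0}\le1/10$, such that the following hold for every problem satisfying Assumption A and every $\tau\in(0,\varepsilon_0/L]$.

(a) $\mathrm{err}_r\le CR\,(r+1)^{-1/2+C\sqrt{\tau L}}$ for all $r$.

(b) Under Condition P, $\mathrm{err}_r\le CR\,(r+1)^{-1/2}$ and $\|z^r-z^*\|\le CR$ for all $r$. If also $\mathcal H$ is finite dimensional, then $\{z^r\}$ converges to a solution.

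(c) If $\mathcal H$ is finite dimensional, $f$ is affine and $g$ is the indicator function of a polyhedron, then $\{z^r\}$ converges R-linearly to a solution. Condition P is not needed.

The hypotheses and the exponent are sharp in the following sense.

**Proposition 2** Let Assumption B hold. Suppose that, for some $C,\varepsilon_0>0$ and $\lambda>1/3$, every run on every problem satisfying Assumption A with $\tau L\le\varepsilon_0$ obeys $\mathrm{err}_r\le CR(r+1)^{-\lambda}$. Then Condition U holds, $\delta>0$ and $\lambda\le1/2$.

## 3. A Rigidity Property of Monotone Functions

The next result lets us treat a nonlinear $f$ almost as if it were affine. Part (a) follows from the transportation formula for enlargements [BSS99]; we include the short proof.

**Proposition 3** Let $z,z'\in\mathcal H$ and $\vartheta=\langle f(z')-f(z),z'-z\rangle$. For $s\in[0,1]$ put $z_s=(1-s)z+sz'$ and $\ell(s)=(1-s)f(z)+sf(z')$.

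(a) $\|f(z_s)-\ell(s)\|\le\sqrt{L\vartheta}$.

(b) In Case S, with $z_s=(x_s,y_s)$, we have $\|f(x_s,y_t)-(\ell_1(t),\ell_2(s))\|\le4\sqrt{L\vartheta}$ for all $s,t\in[0,1]$.

**Proof:** First observe that

$$\langle f(\zeta)-\omega,\zeta-\bar z\rangle\ge-\epsilon\ \ \forall\,\zeta\quad\Longrightarrow\quad\|f(\bar z)-\omega\|^2\le4L\epsilon. \tag{3.1}$$

This follows by taking $\zeta=\bar z-(f(\bar z)-\omega)/(2L)$. Averaging the monotonicity inequalities between $\zeta$ and the points $z,z'$ gives $\langle f(\zeta)-\ell(s),\zeta-z_s\rangle\ge-s(1-s)\vartheta$. Hence (a) holds.

For (b), write $z=(x,y)$, $z'=(x',y')$ and define

$$\epsilon(z,z')=\Phi(z')-\Phi(z)-\langle f_1(z),x'-x\rangle+\langle f_2(z'),y'-y\rangle.$$

For any $\zeta=(\xi,\eta)$, convexity and concavity give

$$\begin{aligned}\langle f(\zeta),\zeta-(x',y)\rangle&\ge\Phi(\xi,y)-\Phi(x',\eta)\\&\ge\langle(f_1(z),f_2(z')),\zeta-(x',y)\rangle-\epsilon(z,z').\end{aligned}$$

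Taking $\zeta=(x',y)$ shows that $\epsilon(z,z')\ge0$. Since $\epsilon(z,z')+\epsilon(z',z)=\vartheta$, we have

$$0\le\epsilon(z,z')\le\langle f(z')-f(z),z'-z\rangle. \tag{3.2}$$

By (3.1), $\|f(x',y)-(f_1(z),f_2(z'))\|\le2\sqrt{L\vartheta}$. Apply this to the pair $z_t,z_s$, whose value of $\vartheta$ is no larger by monotonicity, and then use (a). Q.E.D.

From here to the end of §5 we replace $(f,g)$ by $(\tau f,\tau g)$. Thus $\tau=1$, and we assume $L\le1$. Unless stated otherwise, $C$ and $O(\cdot)$ involve constants that depend only on the algorithm.

For a proximal step define $n^t\in\partial g_b(p^t)$ by

$$p^t=\sum_jc_{tj}p^{t-j}-\gamma_t(n^t+u^t).$$

Let $p_t,n_t,u_t$ denote the sequences $\{p^{mr+t}\}_r$, $\{n^{mr+t}\}_r$, $\{u^{mr+t}\}_r$. Put

$$F=f(z),\qquad v=\Delta z,\qquad e=\Delta v,$$

$$w_t=p_t-z-\theta_tv,\qquad \nu_t=n_t+F+\kappa_t\Delta F+v.$$

In formulas for one block, $z,F,v,e$ stand for their components in that block. The sequences $w_t$ and $\nu_t$ measure the departure from uniform motion. Since $\kappa_{t+m}=\kappa_t+1$, the definitions give

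$$w_0=w_m=0,\qquad w_{t+m}=Sw_t+\theta_te,\qquad \nu_{t+m}=S\nu_t-e-\kappa_t\Delta^2F. \tag{3.3}$$

In particular $e=w_{2m}$.

Fix an integer $K\ge2$ so large that all points occurring in the formulas for $r=0,1$ (including those in Assumption B and Condition P) belong to cycles $-K,\ldots,K$. We also require the times of all arguments of $f$ in these formulas to lie in $[-K,K]$. Repeat a starting point, if necessary, to fill cycles $-K,\ldots,-1$. Define

$$d_r^2=\sum_b\ \sum_{t\text{ in cycles }-K,\ldots,K}\|w_t^r\|^2+\langle F^{r+K}-F^{r-K},z^{r+K}-z^{r-K}\rangle,\qquad a_r=\|v^r\|+d_r.$$

Up to constant factors, $a_r$ is the largest distance between two points of one block in cycles $r-K,\ldots,r+K$. Hence

$$\mathrm{err}_r\le Ca_r,\qquad a_{r+1}\le Ca_r,\qquad \|z^0-z^*\|+a_0\le CR. \tag{3.4}$$

The first bound holds because $n_0+F=O(a)$. For the second, compare each new step with the same step one cycle earlier and use the nonexpansiveness of proximal maps. For the third, compare the run with the constant run at $z^*$.

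Now apply Proposition 3 to the segment from $z^{r-K}$ to $z^{r+K}$. A block of an argument used in cycle $r$ with time $r+\kappa$ lies within $O(d_r)$ of the same block of the point of this segment with parameter $(K+\kappa)/(2K)$. So, up to $O(\sqrt L\,d_r)$, each value of $f_b$ used in the cycle is given by one affine function of the time of its coupling argument. The same holds for the values at $z^r,z^{r+1},z^{r+2}$. Therefore

$$u_t=F+\kappa_t\Delta F+O(\sqrt L\,d)\quad(t\in I),\qquad \Delta^2F=O(\sqrt L\,d). \tag{3.5}$$

Together with Assumption B(a), this gives

$$w_t-\sum_jc_{tj}w_{t-j}=-\gamma_t(n_t+u_t+v)=-\gamma_t\nu_t+O(\sqrt L\,d)\quad(t\in I). \tag{3.6}$$

For an averaging step the left side is zero.

## 4. A Bound on the Second Differences

Assumption B and Condition U are in force in this section. We use the following construction twice. Suppose we have a sequence of Hilbert spaces, each containing a family of vectors with the same countable index set, and that each indexed vector stays bounded along the sequence. On a subsequence all inner products converge. Their limits define a positive semidefinite form on the formal linear combinations. Dividing out the null vectors and completing gives a Hilbert space, which we call the *limit space*. Linear relations that hold up to $o(1)$ hold there exactly.

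We first rule out exponential growth at a fixed rate.

**Proposition 4** Let $\Lambda>1$. If $L$ is below a positive bound depending only on $\Lambda$ and the algorithm, then $\Lambda^{-T}\sum_{r<T}a_r^2$ is bounded in $T$ for each run.

**Proof:** Write $A(T)=\sum_{r<T}a_r^2$. If the claim fails, there is a sequence of runs with $L\to0$, for each of which $\Lambda^{-T}A(T)$ is unbounded. For the $k$th run choose $T>2k$ at which this quantity exceeds all its earlier values and $A(T)\ge2A(2k)$. Give sequences the squared norm $A(T)^{-1}\sum_{r=k}^{T-1}\|\xi^r\|^2$.

For fixed $j$ and large $k$, the squared norm of $\{a_{r+j}\}_r$ is at most $\Lambda^j$ if $j\le0$. If $j\ge0$, it lies between $1/2$ and $C^j$, by (3.4).

In each block, form the limit space of the vectors $p_t-z$, $t\in\mathbb Z$, and call their limits $\pi_t$. Since $u_t-F\to0$, the vectors $n_t+F$ have the limits

$$\tilde n_t=-\Big(\pi_t-\sum_jc_{tj}\pi_{t-j}\Big)\Big/\gamma_t.$$

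Cyclic monotonicity is preserved by translations, sums over $r$ and limits. Hence $\tilde n_t\in\partial G(\pi_t)$ at all proximal steps, for some closed proper convex $G$. Thus $\{\pi_t\}$ is a run with $f=0$ and $g_b=G$.

As $t\to-\infty$, the differences $\pi_{t+1}-\pi_t$ decay geometrically. So $\pi_t$ converges and $\tilde n_t\to0$, and the limit point minimizes $G$. Condition U now gives $\pi_{t+1}-\pi_t\to0$ as $t\to+\infty$, in each block. This contradicts the lower bound $1/2$. Q.E.D.

The next result is the core of the paper.

**Proposition 5** Let $\delta>0$. There is no sequence of runs with $L\to0$, together with integers $T\ge1$ depending on the run, such that $N_0=\|v^T\|^2+\sum_{r<T}d_r^2$ is positive and

$$a_0^2=o(N_0),\qquad d_{T+j}^2=o(N_0)\quad\text{for each fixed }j\ge0. \tag{4.1}$$

**Proof:** Suppose there is such a sequence. We pass to subsequences freely.

*Step 1: the limit space.* Let $N$ be $N_0$ plus the absolute values of all the sums

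$$\sum_{r<T}\langle\Delta F,v\rangle,\quad\sum_{r<T}\langle\Delta F,e\rangle,\quad\sum_{r<T}\langle\Delta F,w_t\rangle,\quad\sum_{r<T}\langle\nu_t-\nu_0,v\rangle,$$

taken for each block and each $t\in I$. We will show that every term of $N$ is $o(N)$, which is absurd.

Fix a block. Write $[\xi,\eta]=\lim N^{-1}\sum_{r<T}\langle\xi^r,\eta^r\rangle$ when the limit exists. We may assume that the following limits exist:

$$h=[\Delta F,v],\qquad h'=[\Delta F,e],\qquad E=\lim\|v^T\|^2/N.$$

[The quantity $[v,v]$ may be infinite, so $v$ has to be kept outside the limit space.]

Call a sequence *minor* if it is a fixed linear combination of forward shifts of $\Delta^2F$, the $w_t$ with $t\ge-Km$, and the $\nu_t$ with $t\ge0$. By (3.3), (3.5) and (3.6), its $r$th term is bounded by a multiple of a finite sum of terms $d_{r+j}$, $j\ge0$. So the minor sequences have a limit space $\mathcal K$ with inner product $[\cdot,\cdot]$, whose norm we write as $|\cdot|$. All shifts of $\Delta^2F$ are zero in $\mathcal K$.

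By (3.4) and (4.1), minor sequences and $\Delta F$ are $o(\sqrt N)$ at the indices $j$ and $T+j$, for fixed $j\ge0$. Also $v^j=o(\sqrt N)$ and $v^{T+j}=v^T+o(\sqrt N)$. These facts determine the boundary terms when we sum the identities

$$D_J\langle\xi,\eta\rangle=\langle D_J\xi,\eta\rangle+\langle S^J\xi,D_J\eta\rangle=\langle D_J\xi,S^J\eta\rangle+\langle\xi,D_J\eta\rangle \tag{4.2}$$

over $r<T$. It follows that $S$ induces an isometry of $\mathcal K$, and that for minor $\xi$,

$$[S^j\Delta F,\Delta\xi]=0,\qquad[\Delta\xi,v]=-[S\xi,e],\qquad[e,v]=\tfrac12(E-|e|^2). \tag{4.3}$$

Consequently $[S^j\Delta F,S^ke]=h'$, and (4.2) gives $[S^j\Delta^2F,S^kv]=-h'$. Hence

$$[S^j\Delta F,S^kv]=h+(k-j)h'\qquad(j,k\ge0). \tag{4.4}$$

Let $\bar e$ be the projection of $e$ onto the fixed vectors of $S$ in $\mathcal K$. By the mean ergodic theorem, $D_Jv/J\to\bar e$ and $D_J^2z/J^2\to\bar e$ in $\mathcal K$ as $J\to\infty$.

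*Step 2: convexity of $g$ at long lags.* For $t\in I$ we compute $B_t(J)=[D_Jn_t,D_Jp_t]$, which is nonnegative by monotonicity of $\partial g_b$. Substitute

$$n_t=-F-\kappa_t\Delta F-v+\nu_t,\qquad p_t=z+\theta_tv+w_t.$$

By (4.2)–(4.4),

$$[D_JF,D_Jz]=J^2h,\qquad[D_JF,D_Jv]=-[D_J\Delta F,D_Jz]=J^2h',$$

$$[D_Jv,D_Jz]=\tfrac12\big(J^2E-|D_Jv|^2\big),\qquad[D_J\nu_t,D_Jz]=-[S^J\nu_t,D_J^2z].$$

Apart from $|D_Jv|^2$, the remaining products vanish or grow at most linearly in $J$. Thus

$$0\le\lim_{J\to\infty}\frac{B_t(J)}{J^2}=-h-\tfrac12E+(\kappa_t-\theta_t)h'+(\tfrac12-\theta_t)|\bar e|^2-[\nu_t,\bar e]. \tag{4.5}$$

Next let

$$\chi(J)=\lim N^{-1}\sum_{r<T}\big(g_b(z^{r+J})-g_b(z^r)-\langle n_0^r,z^{r+J}-z^r\rangle\big).$$

Each summand lies between $0$ and $\langle D_Jn_0,D_Jz\rangle^r$. So $0\le\chi(J)\le B_0(J)$, and the summands at the indices $j$ and $T+j$ are $o(N)$. Expanding the summand for $J+1$ therefore gives

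$$\begin{aligned}\chi(J+1)-\chi(J)&=\chi(1)+[D_Jn_0,S^Jv]\\&=\chi(1)-Jh-\tfrac12J(J+1)h'+\kappa_0Jh'\\&\qquad-\tfrac12JE-\tfrac12|D_Jv|^2-[\nu_0,D_Jv].\end{aligned} \tag{4.6}$$

It follows that $\chi(J)/J^3\to-(h'+|\bar e|^2)/6$. But $\chi$ is nonnegative and grows at most quadratically. Hence

$$h'=-|\bar e|^2. \tag{4.7}$$

Now $s=z+\sigma v+\xi$ with $\xi$ minor. By Assumption B(b) and (3.5), we have in $\mathcal K$

$$\sum_{t\in I}\alpha_t\nu_t=v-\Delta s=-\sigma e-\Delta\xi.$$

The inner product of this vector with $\bar e$ is $-\sigma|\bar e|^2$. Averaging (4.5) with the weights $\alpha_t\ge0$ and using (4.7), we obtain for each block

$$h_b+\tfrac12E_b+\delta_b|\bar e_b|^2\le0. \tag{4.8}$$

*Step 3: the operator disappears.* Monotonicity of $f$ gives $\sum_bh_b\ge0$. In Case S we also need $|\bar e_1|=|\bar e_2|$. To prove this, put

$$\varphi(J)=\lim N^{-1}\sum_{r<T}\epsilon(z^r,z^{r+J}).$$

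By (3.2), $0\le\varphi(J)\le J^2(h_1+h_2)$, and the summands at the indices $j$ and $T+j$ are $o(N)$. The definition of $\epsilon$ and (4.4) give

$$\begin{aligned}\varphi(J+1)-\varphi(J)-\varphi(1)&=[D_JF_1,S^Jv_1]+[S^J\Delta F_2,D_Jz_2]\\&=J(h_1+h_2)+\tfrac12J(J+1)(h_1'-h_2').\end{aligned}$$

Since $\varphi$ has no cubic growth, $h_1'=h_2'$. By (4.7), $|\bar e_1|=|\bar e_2|$.

In either case, summing (4.8) over the blocks and using $\delta>0$ gives $\bar e_b=0$ and $E_b=0$. Then (4.8) gives $h_b\le0$, while $\sum_bh_b\ge0$. So in each block

$$h=h'=E=0,\qquad\bar e=0. \tag{4.9}$$

*Step 4: a run with $f=0$.* Fix a block again. Now (4.6) yields

$$\chi(J+1)-\chi(J)\le\chi(1)+|\nu_0|^2-\tfrac14|D_Jv|^2.$$

Since $\chi\ge0$, the averages $-J^{-1}\sum_{j<J}D_jv$ are bounded in $\mathcal K$. Applying $\Delta$ to the $J$th average gives $e-D_Jv/J$, which tends to $e$. So a weak cluster point $\tilde v$ of the averages satisfies $\Delta\tilde v=e$. It is orthogonal to the fixed vectors of $S$, because each $D_jv$ is.

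Define in $\mathcal K$

$$\pi_t=w_t+\theta_t\tilde v,\qquad\tilde n_t=\nu_t-\tilde v.$$

By (3.3) and (3.6),

$$\pi_{t+m}=S\pi_t+\tilde v,\qquad\tilde n_{t+m}=S\tilde n_t,\qquad\pi_t=\sum_jc_{tj}\pi_{t-j}-\gamma_t\tilde n_t\quad(t\ge0), \tag{4.10}$$

where the last term is absent for averaging steps. The first relation holds for all $t\ge-Km$. Hence $|\tilde n_t|$ is periodic in $t$ and, by the mean ergodic theorem, $|\pi_t|=o(t)$.

We claim that the pairs $(\pi_t,\tilde n_t)$, over proximal steps $t\ge0$, are cyclically monotone. For these $t$ put

$$\lambda_t=[\nu_t-\nu_0,v]-[\nu_t-\nu_0,\tilde v],\qquad\mu_t=[\Delta F,w_t].$$

For $t\in I$ the limits exist by the choice of $N$. By (4.3) and (4.9), we have $[\xi,v]=[\xi,\tilde v]$ whenever $\xi$ is $e$, or $\Delta^2F$, or $\Delta$ applied to a minor sequence. So (3.3) and (4.3) show that $\lambda_t$ and $\mu_t$ exist for all these $t$ and have period $m$.

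Write the cyclic inequality for the pairs $(p_t,n_t)$, sum it over $r<T$, divide by $N$ and pass to the limit. Adding a common vector to all the $n_t$ does not change a cyclic sum. We obtain, for every cycle $t_0,t_1,\ldots,t_0$,

$$\sum_k\Big((\theta_{t_{k+1}}-\theta_{t_k})\lambda_{t_k}-\kappa_{t_k}(\mu_{t_{k+1}}-\mu_{t_k})+[\tilde n_{t_k},\pi_{t_{k+1}}-\pi_{t_k}]\Big)\le0. \tag{4.11}$$

For the cycle $t,\ t'+Jm,\ t',\ t$, the left side is $J(\lambda_t-\lambda_{t'})+o(J)$. As $t$ and $t'$ are arbitrary, $\lambda_t=\lambda_0=0$ for all $t$. For the cycle $t,\ t'+Jm,\ t$, the left side is then $J(\mu_{t'}-\mu_t)+o(J)$, so $\mu_t=\mu_0=0$ for all $t$. Now (4.11) proves the claim.

*Step 5: a convex function with a minimizer.* Give the arc $(t,t')$ the weight $[\tilde n_t,\pi_{t'}-\pi_t]$. By (4.10), this weight is unchanged when $m$ is added to both ends. For $i,k\in I$ let $M_{ik}$ be the supremum of the weights with $t\equiv i$ and $t'\equiv k$ modulo $m$.

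Take a closed walk in $I$ and choose a representative for each of its arcs. After shifting, these representatives form a path from some $t$ to $t+Jm$, with $J\in\mathbb Z$. Starting at a sufficiently large $t$, we can repeat this path $l$ times and close it with a single arc, whose weight is $o(l)$. By cyclic monotonicity, the path has nonpositive weight.

Hence the $M_{ik}$ are finite and every closed walk has nonpositive $M$-weight. Let $\Gamma_k$ be the largest $M$-weight of a walk from $0$ to $k$, so that $\Gamma_k\ge\Gamma_i+M_{ik}$. Extend $\Gamma$ periodically and define

$$G(\xi)=\max\Big\{\min_{k\in I}\Gamma_k,\ \sup_t\big(\Gamma_t+[\tilde n_t,\xi-\pi_t]\big)\Big\}.$$

This is a closed proper convex function on $\mathcal K$. At proximal steps it satisfies $G(\pi_t)=\Gamma_t$ and $\tilde n_t\in\partial G(\pi_t)$. It attains its minimum at one of the points $\pi_k$, $k\in I$.

By (4.10), $\{\pi_t\}$ is a run with $f=0$ and $g_b=G$. Condition U gives $|\pi_{t+1}-\pi_t|\to0$. This norm is periodic in $t$, so $\pi_t=\pi_0=0$ for all $t$. In particular $\tilde v=\pi_m=0$, and all $w_t$ vanish in $\mathcal K$.

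It remains to go through the terms of $N$. The four kinds of added sums are $o(N)$ because $h=h'=\mu_t=\lambda_t=0$ and $\tilde v=0$. The term $\|v^T\|^2$ is $o(N)$ because $E=0$. The contribution of the $w_t$ to $\sum_{r<T}d_r^2$ is $o(N)$ as just shown. The rest of that sum is at most

$$\sum_{r<K}d_r^2+\sum_{r<T}\langle D_{2K}F,D_{2K}z\rangle^r=\Big(4K^2\sum_bh_b+o(1)\Big)N=o(N).$$

Thus $N=o(N)$, a contradiction. Q.E.D.

**Proposition 6** Let $\delta>0$. There are $L_0,C>0$, depending only on the algorithm, such that every run with $L\le L_0$ satisfies

$$\sup_{r\ge k}a_r^2+\sum_{r\ge k}d_r^2\le Ca_k^2,\qquad\forall\,k\ge0. \tag{4.12}$$

**Proof:** A tail of a run is a run, so we may take $k=0$. Suppose the bound on the sum fails. By Proposition 4, for each $l\ge1$ there is then a run with $L\le1/l$ such that $A(T)=\sum_{r<T}d_r^2$ eventually exceeds $la_0^2$, while $\Lambda^{-T}A(T)$ is bounded for some $\Lambda>1$ with $\Lambda^l<1+1/l$.

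This growth bound forces $A(T+l)\le(1+1/l)A(T)$ for arbitrarily large $T$. Choosing such a $T$ with $A(T)>la_0^2$ gives (4.1), contrary to Proposition 5. Hence $\sum_rd_r^2\le Ca_0^2$ for small $L$.

If the bound on the supremum failed, there would be runs with $L\to0$ and indices $T$ with $v^T\ne0$ and $a_0=o(\|v^T\|)$. By the bound just proved, these would again satisfy (4.1). Q.E.D.

## 5. Rates of Convergence

**Proof of Proposition 1:** Translate $z^*$ to the origin, subtract $f(z^*)$ from $f$, and add the corresponding linear function to $g$. The run is merely translated. We may thus assume that $f(0)=0$, $g_b\ge g_b(0)=0$ and, in Case S, $\Phi(0)=0$.

Put $\rho_r=\|z^r\|+a_r$. For scalar sequences write $\xi\lesssim\eta$ if

$$\xi-\eta\le\Delta\omega+Ca(d+La)\quad\text{for some sequence }\omega\text{ with }|\omega|\le C(L\rho^2+a\rho).$$

Write $\xi\simeq\eta$ if this holds in both directions.

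*Four relations.* Fix a block. For proximal steps $t,k\in[0,m]$ we have $n_t=-F-v+O(d+La)$. The subgradient inequalities at $p_t$ and $p_k$ therefore give

$$g_b(p_k)-g_b(p_t)=\langle n_t,p_k-p_t\rangle+O(a(d+La)).$$

Since $\langle n_t,p_t\rangle\ge g_b(p_t)$ and $g_b\ge0$, it follows that

$$\langle n_t,p_k\rangle\gtrsim0. \tag{5.1}$$

Taking $t=0$, $k=m$, and noting that $0\le g_b(z)\le\langle n_0,z\rangle\le C(L\rho+a)\rho$, we also get

$$\langle F,v\rangle\simeq-\|v\|^2. \tag{5.2}$$

If $q$ is one of our fixed linear combinations of points and its coefficients sum to $c$, then $q-cz=O(a)$. By (4.2) and (5.2),

$$\langle F,\Delta q\rangle\simeq-c\|v\|^2. \tag{5.3}$$

In Case S we have $\Delta\Phi(z)=\langle F_1,v_1\rangle-\langle F_2,v_2\rangle+O(La^2)$ and $|\Phi(z)|\le L\rho^2$. So (5.2) gives

$$\|v_1\|^2\simeq\|v_2\|^2. \tag{5.4}$$

*An energy inequality.* In each block write

$$\sum_{t\in I}\alpha_tu_t=\bar u+\Delta\psi+O(\eta d),\qquad\bar u=\sum_l\beta_lf_b(\zeta_l).$$

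Under Condition P this holds with $\eta=0$. Otherwise, by (3.5), it holds with $\eta=\sqrt L$, the single point $\zeta_1=z$, and $\psi=\bar\kappa F$. With this choice, the identity in Condition P(b) holds with $\tilde p=z$ and $q=0$.

Let $\hat\zeta=\tilde p+\Delta q$ be the averaged coupling argument that *lies in* the block under consideration. [In Case S it comes from the evaluations of the other block.] Let $\hat\theta$ and $\tilde\theta$ be the times of $\hat\zeta^0$ and $\tilde p^0$. Substituting $\theta_t$ for $p^t$ shows that the coefficients of $q$ sum to $\hat\theta-\tilde\theta$. Let $c_\psi$ be the sum of the coefficients of $\psi$, so that $\psi=c_\psi F+O(La)$.

By Assumption B(b), $\Delta s=-\sum_t\alpha_t(n_t+u_t)=v+O(d)$. By (4.2), (5.1) and (5.3),

$$\begin{aligned}-\sum_t\alpha_t\langle n_t,s\rangle&\lesssim\langle F+v,s-\tilde p\rangle\simeq\langle F,s-\tilde p\rangle+(\sigma-\tilde\theta)\|v\|^2,\\-\langle\bar u,s\rangle&\simeq-\langle\bar u,\hat\zeta\rangle+\langle F,\hat\zeta-s\rangle,\\-\langle\Delta\psi,s\rangle&\simeq c_\psi\langle F,\Delta s\rangle\simeq-c_\psi\|v\|^2.\end{aligned}$$

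Insert these in $\frac12\Delta\|s\|^2=\frac12\|\Delta s\|^2+\langle\Delta s,s\rangle$, and apply (5.3) to $\hat\zeta-\tilde p=\Delta q$. The result is

$$\tfrac12\Delta\|s\|^2\lesssim\big(\tfrac12+\sigma-\hat\theta-c_\psi\big)\|v\|^2-\langle\bar u,\hat\zeta\rangle+C\eta d\rho. \tag{5.5}$$

Replacing each value of $f$ by the time of its coupling argument shows that $\hat\theta+c_\psi$ and $\bar\kappa$ have the same sum over the blocks. So the coefficients of $\|v\|^2$ in (5.5) have average $-\delta$.

Next, $\sum_b\langle\bar u_b,\hat\zeta_b\rangle\ge-CLa^2$. In Case M this holds because

$$\langle\bar u,\hat\zeta\rangle=\sum_l\beta_l\langle f(\zeta_l),\zeta_l\rangle+O(La^2)$$

and each term of the sum is nonnegative. In Case S, convexity, concavity and the Lipschitz continuity of $\nabla\Phi$ give

$$\begin{aligned}\langle\bar u_1,\hat\zeta_1\rangle&\ge\Phi(\hat\zeta_1,\hat\zeta_2)-\Phi(0,\hat\zeta_2)-CLa^2,\\\langle\bar u_2,\hat\zeta_2\rangle&\ge\Phi(\hat\zeta_1,0)-\Phi(\hat\zeta_1,\hat\zeta_2)-CLa^2,\end{aligned}$$

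and $\Phi(\hat\zeta_1,0)\ge0\ge\Phi(0,\hat\zeta_2)$. Summing (5.5) over the blocks and using (5.4), we obtain for the full vectors

$$\tfrac12\Delta\|s\|^2\lesssim-\delta\|v\|^2+C\eta d\rho. \tag{5.6}$$

*Parts (a) and (b).* Put $X_k^2=\max_{r\le k}\rho_r^2+\sum_{r\le k}a_r^2$. By (3.4) and (4.12), $a_r\le CR$ and $\sum_rd_r^2\le CR^2$. Also $\rho_r\le\|s^r\|+CR$. For small $L$,

$$-\delta\|v\|^2+Ca(d+La)\le-\tfrac14\delta a^2+Cd^2.$$

Summing (5.6) and absorbing the terms $\omega$ therefore gives $X_k^2\le CR^2+C\eta X_k\sum_{r<k}d_r$. Hence

$$X_k\le CR+C\eta\sum_{r<k}d_r. \tag{5.7}$$

On the other hand, (4.12) gives

$$a_k\le\frac{CX_k}{\sqrt{k+1}},\qquad\sum_{k\le r<2k}d_r\le C\sqrt k\,a_k\le CX_k. \tag{5.8}$$

Thus $X_{2^j}\le CR+C\eta\sum_{i<j}X_{2^i}$, and by induction $X_{2^j}\le CR(1+C\eta)^j$. It follows that

$$X_k\le CR(k+1)^{C\eta},\qquad a_k\le CR(k+1)^{-1/2+C\eta}. \tag{5.9}$$

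With (3.4), this proves the estimates in (a) and (b). We decrease $\varepsilon_0$ so that $C\sqrt{\varepsilon_0}\le1/10$.

Under Condition P in finite dimensions, $\{z^r\}$ has a cluster point $\bar z$. It is a solution, because the residuals tend to zero and $\partial g$ has closed graph. Apply the bound $\|z^r-\bar z\|\le CR$ to tails of the run that start near $\bar z$. Since $a_r\to0$, the whole sequence converges to $\bar z$.

*Part (c).* The graph of $(f+\partial g)^{-1}$ is a finite union of polyhedra. By [Rob81], such a multifunction is locally upper Lipschitz at $0$. That is, the distance from $z$ to the solution set is at most a problem-dependent constant times the residual of $z$, whenever that residual is small enough.

For large $k$ we may therefore apply (5.9) to the tail starting at cycle $k$ with $R\le C'a_k$, where $C'$ does not depend on $k$. This gives $a_{k+j}\le CC'(j+1)^{-2/5}a_k$ for all $j$. For a fixed large $j$ the factor is at most $1/2$. Hence $a_k$ decays geometrically, and $\{z^r\}$ converges R-linearly to a solution. Q.E.D.

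**Proof of Proposition 2:** Taking $f=0$ gives Condition U. Now take $g=0$ and $f(x,y)=\varepsilon(y,-x)$ on $\mathbb C^2$, regarded as a real Hilbert space. This problem belongs to both cases. In Case M the two components simply use the same coefficients.

One cycle acts linearly on the stored points. At $\varepsilon=0$ it has the eigenvalue $1$. So for small $\varepsilon$ there is a run with $R=1$ and $p^{t+m}=\mu p^t$, where $\mu\to1$ as $\varepsilon\to0$.

At $\varepsilon=0$, the vector of differences of consecutive stored points evolves by a matrix $M$, whose spectral radius is below one by Condition U. For our run, $\mu-M$ maps this vector to $O(\varepsilon)$. So the differences are $O(\varepsilon)$, $\omega:=\mu-1$ is $O(\varepsilon)$, and $\|z^0\|\ge1/2$.

In cycle $0$ the points $p^t+\theta_tF^0$ obey the recursion for $\varepsilon=0$ up to $O(\varepsilon^2)$. Their differences change by $O(\varepsilon^2)$ over the cycle. Since $1$ is not an eigenvalue of $M$, these differences are $O(\varepsilon^2)$. Hence $w_t^0=O(\varepsilon^2)$ for all $t$ in cycles $-K,\ldots,K$.

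With $z^0=(x,y)$, Assumption B(b) now reads

$$\begin{aligned}\omega(1+\sigma_1\omega)x&=-\varepsilon(1+\bar\kappa_1\omega)y+O(\varepsilon^3),\\\omega(1+\sigma_2\omega)y&=\varepsilon(1+\bar\kappa_2\omega)x+O(\varepsilon^3).\end{aligned}$$

The determinant of this system is $O(\varepsilon^4)$, so $\omega^2=-\varepsilon^2(1+(1+2\delta)\omega)+O(\varepsilon^4)$. Therefore

$$|\mu|^2=1-2\delta\varepsilon^2+O(\varepsilon^3). \tag{5.10}$$

We have $\mathrm{err}_r\ge\varepsilon|\mu|^r/2$. If $\delta\le0$, the choice $r=\lceil\varepsilon^{-3}\rceil$ contradicts $\lambda>1/3$ as $\varepsilon\to0$. The choice $r=\lceil\varepsilon^{-2}\rceil$ gives $\lambda\le1/2$. Q.E.D.

[By (5.10), an algorithm satisfying Condition U with $\delta<0$ diverges on this problem for all small stepsizes. Lower bounds of order $r^{-1/2}$ for stationary linear methods were proved in [GPD20].]

## 6. The Double Sweep Method for Generalized Linear/Quadratic Programming

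Take the problem of [Tse89, §5]. Its feasible set is a product $V\times W$ of closed convex sets in Euclidean spaces, and

$$f(z)=Qz+\begin{bmatrix}-b\\c\end{bmatrix},\qquad Q=\begin{bmatrix}G&A\\-A^T&H\end{bmatrix},$$

where $G$ and $H$ are symmetric positive semidefinite. This is Case S, with

$$\Phi(x,y)=\tfrac12\langle x,Gx\rangle+\langle x,Ay\rangle-\tfrac12\langle y,Hy\rangle-\langle b,x\rangle-\langle c,y\rangle.$$

The double sweep method performs (1.2) and (1.3) in turn. Tseng's parameter $\gamma$ is $1/\tau$.

**Proposition 7** There are absolute constants $\varepsilon_0,C>0$, with $C\sqrt{\varepsilon_0}\le1/10$, for which the following holds. Suppose that the problem has a solution and that $\tau\|Q\|\le\varepsilon_0$. Then, from any starting point, the residual of the double sweep method after $r$ cycles is $O(r^{-1/2+C\sqrt{\tau\|Q\|}})$, and every cluster point of the iterates is a solution. If $V$ and $W$ are polyhedra, the iterates converge R-linearly to a solution.

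**Proof:** Let one cycle consist of (1.2) followed by (1.3). This is (2.1) with $m=2$, $c_{t1}=1$, $\gamma_t=1/2$ and stepsize $2\tau$. Assumption B holds with

$$\theta_t=t/2,\qquad\alpha_0=\alpha_1=1/2,\qquad s^r=p^{2r-1},\qquad\sigma=-1/2.$$

For $f=0$ each block performs the proximal point method, so Condition U holds.

The coupling arguments of the first block in cycle $0$ are $y^{-1}$ and $2y^1-y^0$, with times $-1/2$ and $1$. Those of the second block are $2x^0-x^{-1}$ and $x^0$, with times $1/2$ and $0$. So $\bar\kappa=1/4$ in both blocks, and $\delta=1/4$. Proposition 1(a) and (c) now apply. Q.E.D.

As in Tseng's result for a fixed order, the stepsize bound does not depend on $V$, $W$, $b$ or $c$. The same calculation applies to any periodic sequence of the iterations (1.2) and (1.3), with constants depending on the sequence: for period $m$ it gives $\delta=1/(2m)$. The residual estimate also holds for non-quadratic $\Phi$.

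The double sweep does not satisfy Condition P, since the second block gives the two proximal points of the first block the weights $3/2$ and $-1/2$. For non-polyhedral sets we have therefore not proved that its iterates converge, or that the term $C\sqrt{\tau\|Q\|}$ can be removed from the exponent.

## 7. Further Applications

Each algorithm below satisfies Assumption B, after multiplication of $\tau$ by a constant, and satisfies Conditions U and P. By Propositions 1 and 2, it has the uniform last-iterate rate $O(r^{-1/2})$ for small $\tau L$ **if and only if** $\delta>0$. In that case it also converges linearly on solvable affine problems over polyhedra.

**Application 1** (Primal-Dual Methods with Inertia)

In Case S, let $|\mu|<1$ and $\lambda\in\mathbb R$, and consider

$$\begin{aligned}x^r&=\operatorname{prox}_{\tau g_1}\big(x^{r-1}+\mu(x^{r-1}-x^{r-2})-\tau f_1(x^{r-1},y^{r-1})\big),\\y^r&=\operatorname{prox}_{\tau g_2}\big(y^{r-1}+\mu(y^{r-1}-y^{r-2})-\tau f_2(x^r+\lambda(x^r-x^{r-1}),y^{r-1})\big).\end{aligned}$$

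Here $\theta_t=t$ and $s^r=(p^{r-1}-\mu p^{r-2})/(1-\mu)$. For $f=0$, the usual energy estimate (cf. [Alv00]) is

$$\tau\big(g_b(p^r)-g_b(p^{r-1})\big)\le-\|p^r-p^{r-1}\|^2+\mu\langle p^r-p^{r-1},p^{r-1}-p^{r-2}\rangle.$$

It shows that the steps are square summable, which gives Condition U. Condition P holds because each block has one point and one evaluation per cycle. We find

$$\delta=\frac\lambda2-\frac{\mu}{1-\mu}.$$

For $\mu=0$, every extrapolation $\lambda>0$ is admissible, with nonlinear coupling allowed. For bilinear coupling, weak convergence with $0<\lambda\le1/2$ was proved recently in [Upa26].

For $\lambda=0$ we get the alternating method with negative momentum [GHP19]. Every $\mu\in(-1,0)$ is admissible, with constraints allowed. The convergence theorem in [SWA26] treats $g=0$ and $\mu=-1/2$.

**Application 2** (Reflected Steps with Delay)

In Case M, let $k\ge0$ be an integer and consider

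$$z^r=\operatorname{prox}_{\tau g}\big(z^{r-1}-\tau[(1+\lambda)f(z^{r-1-k})-\lambda f(z^{r-2-k})]\big).$$

For $f=0$ this is the proximal point method, and its two evaluations differ by one cycle. So Conditions U and P hold. With $s^r=z^{r-1}$ we get $\delta=\lambda-k-1/2$. The same value results if the extrapolation is applied to the argument of $f$. For $k=0$, $\lambda=1$, these are the methods of [MaT20] and [Mal15].

**Application 3** (The Golden Ratio Algorithm)

In Case M, let $\phi>1$ and consider

$$z^r=\operatorname{prox}_{\tau g}\big(s^r-\tau f(z^{r-1})\big),\qquad s^{r+1}=\big((\phi-1)z^r+s^r\big)/\phi.$$

For $f=0$ this is an under-relaxed proximal point method, so Condition U holds. Condition P is immediate. If $z^r$ has time $r$, then $s^r$ has time $r-1-1/(\phi-1)$. Hence $\delta=1/(\phi-1)-1/2$, and the exact range is $1<\phi<3$.

Convergence was known for $\phi$ up to the golden ratio [Mal20], and the analysis was extended to $\phi\le2$ in [ABM23].

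**Application 4** (Lookahead)

In Case M, put $z_0=s^r$ and compute $z_i=\operatorname{prox}_{\tau g}(z_{i-1}-\tau f(z_{i-1}))$ for $i=1,\ldots,k$. Then set $s^{r+1}=s^r+\lambda(z_k-s^r)$, where $0<\lambda\le1$. This is the proximal form of the method in [CPS21].

For $f=0$ and a minimizer $z^*$, firm nonexpansiveness gives

$$\|s^{r+1}-z^*\|^2\le\|s^r-z^*\|^2-\lambda\sum_i\|z_i-z_{i-1}\|^2,$$

so Condition U holds. Condition P holds because $z_0=z_k-(s^{r+1}-s^r)/\lambda$. Each inner step has weight $1/k$ and advances time by $1/(\lambda k)$. Hence

$$\delta=\frac{k-1}{2\lambda k}-\frac12.$$

The classical projection algorithm, which can diverge on monotone problems, thus acquires the uniform last-iterate rate $O(r^{-1/2})$ at small stepsizes exactly when $\lambda<1-1/k$.
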